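# Ordering Known Rules into a Decision List: A Direct Proof of Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

When the rules of a text mining system disagree, their order decides the output. MaxDL is the problem of finding the order that is most accurate on a training set. Chakravarthy et al. (2008) proved it NP-hard by way of the independent set problem. We give a short proof that starts directly from satisfiability and uses no graph problem. The rules are the literals, and a literal is true when it precedes its negation. For completeness, we also derive the known $n^{1-\epsilon}$ inapproximability bound, for which we keep the original reduction.

## 1 Introduction

Rule-based annotators and classifiers often contain several rules that match the same input. A decision list (Rivest, 1987) settles such conflicts in favor of the earliest matching rule. Chakravarthy et al. (2008) asked how to order a given set of rules so that as many training instances as possible are annotated correctly, and named the problem MaxDL. Their main theorem states that MaxDL is NP-hard.

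We know of two earlier routes to this theorem. The original proof is a reduction from maximum independent set, and so rests on Karp's (1972) reduction from satisfiability (SAT) to clique. Independent set is also the starting point for related hardness results in revealed preference theory (Smeulders et al., 2014).

The other route observes that feedback arc set is a special case of MaxDL. Vertices serve as rules, and an arc $(u,v)$ is an instance that $u$ annotates correctly and $v$ incorrectly. Connections of this kind have been noted for ranking-based choice models (Ho-Nguyen and Kılınç-Karzan, 2017) and for reaction classification rules (Armstrong et al., 2026). This is the shortest argument if the hardness of the special case is granted, but that hardness is the whole difficulty. Karp obtains it by three successive reductions, from SAT to clique, to vertex cover, to feedback arc set.

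In this paper, we replace these chains with a single reduction from SAT. It is shorter than the original reduction taken alone, and its only external ingredient is Cook's theorem. The point is that an ordering of the literals already specifies a truth assignment. Hence there is no graph to construct, and no translation of independent sets to and from lists and assignments.

The use of one object for each occurrence of a literal is borrowed from Karp's clique reduction, and encoding a bit by the relative order of two items is a standard device. Our reduction is not, however, the composition of Karp's with the original one. That composition has a rule for each occurrence, whereas ours has a rule for each literal.

Our simplification concerns the NP-hardness theorem. For its inapproximability corollary we use the reduction of Chakravarthy et al. and, as they do, the theorem of Zuckerman (2006). We claim no simplification of that part.

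We fix the definitions in §2, give the proofs in §3 and conclude in §4. The appendix treats a restricted version of the problem and is not needed for the main theorem.

## 2 Problem Definition and Notations

**MaxDL Problem:** We are given a finite set $\mathcal T$ of *instances*, an *actual annotation* $A(t)$ for each $t\in\mathcal T$, and $n$ *rules*. A rule consists of a subset of $\mathcal T$, whose members it *covers*, and a *predicted annotation*. A *decision list* $L$ is a permutation of the rules. An instance $t$ is *happy* under $L$ if the earliest rule covering it predicts $A(t)$. The goal is to maximize the size of the set $\mathrm{Happy}(L)$ of happy instances.

**Notations:** A *literal* is a Boolean variable or its negation, and $\bar\ell$ is the literal opposite to $\ell$. A *clause* is a nonempty set of literals, and a *formula* is a set of clauses. SAT asks whether some truth assignment makes at least one literal of every clause true. It is NP-hard (Cook, 1971).

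## 3 NP-Hardness and Inapproximability

This section proves the main theorem and then turns to approximation.

**Theorem 1** (Chakravarthy et al., 2008) *MaxDL is NP-hard.*

**Proof:** Given a formula with $k$ clauses, construct the following input in polynomial time.

- The rules are the literals, two for each variable. Rule $\ell$ predicts the annotation $\ell$.
- The instances are the pairs $(C,\ell)$, where $C$ is a clause and $\ell\in C$. Instance $(C,\ell)$ has actual annotation $\ell$ and is covered by exactly the rules in $C\cup\{\bar\ell\}$.

A list $L$ defines a truth assignment, in which a literal is true if it precedes its negation. Thus $(C,\ell)$ is happy exactly when $\ell$ is the earliest literal of $C$ and is true. In other words,

$$|\mathrm{Happy}(L)|=\text{the number of clauses whose earliest literal in } L \text{ is true.}$$

So a list with $k$ happy instances defines a satisfying assignment. Conversely, given a satisfying assignment, list its true literals first. This list defines the same assignment, and the earliest literal of every clause is true, so $k$ instances are happy. □

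For inapproximability, we need the following published result.

> For every $\epsilon>0$, it is NP-hard to approximate the size of a largest independent set in an $n$-vertex graph within a factor of $n^{1-\epsilon}$ (Zuckerman, 2006).

Zuckerman states this for cliques, and complementing the graph gives the form above. Now treat each vertex as a one-literal clause, with its neighbors in the role of its negation. Our construction then becomes that of Chakravarthy et al., and yields their corollary.

**Corollary 1** (Chakravarthy et al., 2008) *Let $\epsilon>0$. Unless* P = NP*, no polynomial-time algorithm approximates MaxDL within a factor of $n^{1-\epsilon}$.*

**Proof:** Given an $n$-vertex graph, create a rule and an instance for each vertex $v$, both with annotation $v$. Let instance $v$ be covered by rule $v$ and the rules of its neighbors. Then $v$ is happy exactly when it precedes all its neighbors. Two adjacent vertices cannot both do so, and hence $\mathrm{Happy}(L)$ is independent. Listing a largest independent set first makes all its members happy. The two optima are therefore equal, and an $n^{1-\epsilon}$-approximate list $L$ gives the $n^{1-\epsilon}$-approximate independent set $\mathrm{Happy}(L)$. □

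## 4 Conclusions

We derived the NP-hardness of MaxDL from Cook's theorem with one reduction and one counting identity. The reduction reads a decision list as a truth assignment. We leave open whether the $n^{1-\epsilon}$ bound has a proof that similarly avoids the hardness of independent set.

## A Hardness for Special Cases of MaxDL

In $\alpha$-MaxDL, at least an $\alpha$ fraction of the rules covering each instance must predict its actual annotation. Chakravarthy et al. state, without details, that their hardness proof adapts to this restriction. Ours does as well. The case $\alpha=1$ must be excluded, because every list is then optimal.

**Theorem 2** *For each fixed $0<\alpha<1$, $\alpha$-MaxDL is NP-hard.*

**Proof:** SAT remains NP-hard with at most three literals per clause (Cook, 1971; Karp, 1972). Take such a formula, add the clause $\{x,\bar x\}$ for each variable $x$, and apply the reduction of Theorem 1. Each instance is covered by one correct rule and at most three incorrect rules. The added clauses ensure that every rule covers some instance incorrectly, which keeps the rule copies below distinct.

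Fix a positive integer $M$ with $M/(M+3)\ge\alpha$. Replace each instance $t$ by copies $t^1,\dots,t^M$ and each rule $R$ by copies $R^1,\dots,R^M$, keeping the annotations. Let $R^i$ cover $t^j$ exactly when $R$ covers $t$ correctly, or $R$ covers $t$ incorrectly and $i=j$. Each new instance is covered by $M$ correct rules and at most three incorrect ones, so this is an $\alpha$-MaxDL input. It suffices to show that the minimum number of unhappy instances is unchanged.

Given an old list $L$, begin the new list with the copies $R^1$ in the order of $L$. Every $t^j$ with $j>1$ is happy, and $t^1$ is happy exactly when $t$ was. So the new minimum is at most the old one.

Conversely, given a new list, order the old rules by their earliest copies. If $t$ is unhappy in this order, then some rule $R$ that covers $t$ incorrectly has a copy $R^i$ preceding all copies of the correct rule for $t$. Hence $t^i$ is unhappy in the new list. So the old minimum is at most the new one. □
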